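# Three Neurons Are Enough: An End-to-End Proof that Embedding Transfer Removes Grokking on XOR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

GrokTransfer (Xu et al., 2025) removes delayed generalization by giving a target network the embedding of a weaker one. Its existing guarantee, for XOR cluster data, assumes that the weak network has found a good embedding and covers one training step of the target. We analyze both stages. With $n$ samples, dimension $p\gtrsim n$ and noise scale $\varepsilon$, full-batch gradient descent on three ReLU neurons with small random initialization learns the required embedding once $n\ge \varepsilon^4p\log^2 n\cdot\mathrm{poly}(\log\log n)$. This is a weaker noise condition than the one under which the embedding was previously assumed. After one step, the target model fits its training data and has test error $\exp(-\Omega(n/(\varepsilon^4p)))$. For a small step size, both properties hold at every later step. We also show that this exponent is optimal given the norm bound on the embedding.

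## 1 Introduction

A network is said to grok when it generalizes only long after it has fitted its training set (Power et al., 2022). Xu et al. (2025) found that the delay disappears if the network starts from the input embedding of a much smaller model, even one that cannot solve the task. They supported this method, GrokTransfer, with a theorem on XOR cluster data: after one gradient step, the target has zero training error and test error $\exp(-\Omega(\log^2 n))$.

That theorem leaves out the stage in which the features are discovered. The form of the embedding is a hypothesis drawn from experiments. The proof also treats the embedding as independent of the target's training data, although the method uses one dataset twice. Finally, generalization after the first step is only observed empirically. We therefore ask:

> *Does GrokTransfer provably work when the weak model is actually trained, and does the target keep generalizing?*

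The answer is yes. Write $\rho\approx\varepsilon^2\sqrt{p/n}$ for the effective noise level. Our contributions are the following.

- We prove that gradient descent on the weak model produces the assumed embedding (Theorem 3.2).
- We strengthen the guarantee for the target model in noise level, error, width and training time (Theorem 3.3), and we identify its limits (Proposition 3.4).
- We combine the two stages, including the case where they share their training set (Theorem 3.5).

| | Xu et al. (2025) | This paper |
|---|---|---|
| Weak embedding | assumed | proved for $p\gtrsim n$ and $\rho\le 1/(\log n\cdot\mathrm{poly}(\log\log n))$ |
| Noise allowed, given the embedding | $\rho\le\log^{-3/2}n$ | $\rho\le c$; $\rho\le c\log^{-1/2}n$ for zero training error |
| Test error | $\exp(-\Omega(\log^2n))$ | $\exp(-\Omega(\rho^{-2}))$ |
| Target width | $2\log^3n$ | $C\log n$ |
| Target steps covered | $t=1$ | all $t\ge1$ if the step size is at most $c$ |

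### 1.1 Related Work

**Grokking and transfer.** The closest work is Xu et al. (2025). We use their data, models and update rules, and their device of grouping target neurons by initial sign pattern. Jia (2026) studies transfer in Transformers, mainly by experiment, and reports that test accuracy can relapse under continued training. Work on weak-to-strong generalization (Burns et al., 2023; Awano and Suzuki, 2026) transfers labels rather than embeddings.

**Feature learning on XOR data.** Frei et al. (2023) show that full-batch gradient descent amplifies random features when $\varepsilon^2p\lesssim1$. Xu et al. (2024) prove grokking at width $n^{\Omega(1)}$ under conditions that imply $\rho\lesssim n^{-1.01}$. Both use continuous cluster distributions and allow label noise, which we do not treat. From the second paper we take the idea that a chance imbalance of order $\sqrt n$ between opposite clusters can start feature learning. Glasgow (2024) and Braun and Imaizumi (2026) reach nearly linear sample complexity with wide networks and fresh minibatches. Our weak model has three neurons and reuses every sample at every step.

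**Techniques.** The decoupling of neurons at small initialization goes back to Maennel et al. (2018). We also use deferred decisions, exponential tilting, the stability of strongly convex minimization (Bousquet and Elisseeff, 2002), and a loss-balancing induction in the spirit of Chatterji and Long (2021).

### 1.2 Notation

Let $\phi(z)=\max\{z,0\}$, with $\phi'(0)=0$, and let $\Phi$ be the standard normal distribution function. Set $\ell=\log\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We take $n$ larger than a universal constant. A term $o(1)$ tends to zero with $n$, uniformly over all admissible parameters.

## 2 Embedding Transfer from a Weaker Model

We study the following instance of GrokTransfer. Both stages use full-batch gradient descent on the average $\hat L$ of the exponential loss $e^{-yf(x)}$.

1. **Weak model.** Let $f_S(x)=\sum_{j=1}^3a_j\phi(\langle w_j,x\rangle)$, with independent $w_j\sim N(0,w_{\rm init}^2I_p)$ and $a_j\sim N(0,a_{\rm init}^2)$. Update both layers by $\theta\leftarrow(1-\lambda)\theta-\alpha_S\nabla\hat L$ for $T$ steps. Form $U=[u_1,u_2,u_3]$ from the rescaled neurons
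$$u_j=\frac{w_j^{(T)}}{\alpha_ST\,|a_j^{(T)}|}.$$
2. **Target model.** Let $f_L(x)=F(U^\top x)$, where $F(z)=\sum_{j=1}^m\tilde a_j\phi(\langle v_j,z\rangle)$. Draw $\tilde a_j$ uniformly from $\{\pm1/\sqrt m\}$ and $v_j$ uniformly from $\{\pm v_{\rm init}\}^3$, independently. Train the $v_j$ with step size $\alpha$, keeping $\tilde a$ and $U$ fixed.

## 3 Case Study: End-to-End GrokTransfer on XOR Cluster Data

### 3.1 The Setup

Let $d=p-2$, $\mu_1=(1,1)$ and $\mu_2=(-1,1)$. An input $x$ consists of a signal, uniform on $\{\pm\mu_1,\pm\mu_2\}$, followed by independent noise $\xi$, uniform on $\{\pm\varepsilon\}^d$. The label is $+1$ on $\pm\mu_1$ and $-1$ on $\pm\mu_2$. The weak model sees $n$ independent samples. Define
$$\kappa=\varepsilon^2d/n,\qquad \rho=\varepsilon\sqrt\kappa=\varepsilon^2\sqrt{d/n}.$$
The parameter $\kappa$ measures the effect of a training point on its own preactivation, and $\rho$ measures the effect of the noise in all the other points.

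**Definition 3.1.** Write $u_j=(s_j,\delta_j)\in\mathbb R^2\times\mathbb R^d$ and $\delta=[\delta_1,\delta_2,\delta_3]$. The embedding $U$ is *$(\Lambda,r)$-informative* if $\|\delta\|_F\le\Lambda\sqrt\kappa$ and
$$\|s_j-\beta_j\mu_{k(j)}\|\le r\qquad(j=1,2,3)$$
for some numbers with $1/\Lambda\le|\beta_j|\le1$ and some surjection $k:\{1,2,3\}\to\{1,2\}$.

Xu et al. (2025) assume this with $r=0$ and $\beta_j=\pm1$.

### 3.2 Theoretical Analysis of the Weaker Model

Fix a confidence parameter $\tau\in[n^{-1/4},1/2]$. For a large universal constant $C$, assume:

- **(W1)** The dimension satisfies $d\ge Cn$.
- **(W2)** The relative step size $K=\alpha_Sa_{\rm init}/(\varepsilon\sqrt d\,w_{\rm init})$ satisfies $\ell^C\tau^{-3}\le K\le\tau/(\rho\,\ell^C\log n)$.
- **(W3)** The training time satisfies $1/\rho\le T\le e^{1/\rho}$.
- **(W4)** The scales satisfy $\alpha_S,a_{\rm init}\le(pT)^{-C}$, and $0\le\lambda\le1/2$.

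Assumption (W1) places us in the high-dimensional regime, where Xu et al. (2025) observed grokking. Assumption (W2) can be met by a choice of $w_{\rm init}$ whenever $\rho\le\tau^4/(\ell^{2C}\log n)$. In particular, their condition $\rho\le\log^{-3/2}n$ allows $\tau=\log^{-1/10}n$. Assumption (W4) keeps the outputs small. Apart from weight decay, the second layer then moves very little, while the first layer learns the features.

**Theorem 3.2.** *Under (W1)–(W4), the following hold with probability $1-O(\tau)$, for universal constants $\Lambda_0$ and $c>0$.*

*(a) Let $k(j)=1$ if $a_j^{(0)}>0$ and $k(j)=2$ otherwise. For each $j$ there is $\beta_j$ with $1/\Lambda_0\le|\beta_j|\le1$ such that*
$$\|s_j-\beta_j\mu_{k(j)}\|=O(\sqrt\rho),\qquad\|\delta_j\|=\Theta(\varepsilon\sqrt{d/n}).$$
*If the $a_j^{(0)}$ do not all have the same sign, then $U$ is $(\Lambda_0,O(\sqrt\rho))$-informative.*

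*(b) If also $\kappa\le c$ and $T\ge n/\rho$, then $|\langle\delta_j,\xi_i\rangle|\le O(\sqrt\kappa)+o(1)$ for every $j$ and every training point $i$.*

Part (a) shows that the root-mean-square noise weight is $\Theta(\varepsilon/\sqrt n)$ times the signal weight. Xu et al. (2025) found this law experimentally. Part (b) controls the embedding on the points that were used to learn it.

The main difficulty is that a neuron's signal may start at order $n^{-1/2}$, far below worst-case bounds on the interference between samples. We get past this with two exact properties of ReLU. First, the sign of a sample's cluster affects its activation only when the sample is near the activation boundary, so the signs can be revealed gradually. Second, a sample that has never been active has not influenced the trajectory, so it can serve as a fresh sample. Together these facts force the signal to double at every step until it has constant size.

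### 3.3 Theoretical Analysis of the Target Model

Fix $\Lambda\ge1$ and $\tau\in(0,1/2]$, and let $c>0$ be small in terms of $\Lambda$. The target is trained on $n'$ samples. Assume:

- **(T1)** The width and sample size satisfy $m,n'\ge c^{-1}\log(1/\tau)$.
- **(T2)** The initialization satisfies $v_{\rm init}^2\log(1/\tau)\le c$.
- **(T3)** The step size satisfies $\sqrt m\,v_{\rm init}/\Lambda\le\alpha\le\sqrt m\,v_{\rm init}$.

The next theorem does not need (W1)–(W4).

**Theorem 3.3.** *Assume (T1)–(T3) and $\rho\le c$. Let $U$ be $(\Lambda,c)$-informative and independent of the target's data and initialization.*

*(a) With probability at least $1-\tau-O(1/n'^2)$, the classifier $\operatorname{sgn}f_L^{(1)}$ has test error at most $\exp(-c/\rho^2)$.*

*(b) Suppose that $\rho^2\log(n'/\tau)\le c$. With probability at least $1-\tau$, the classifier $\operatorname{sgn}f_L^{(1)}$ has zero training error and test error at most $\exp(-c/\rho^2)$. If $\alpha\le c$, then on the same event this holds for $\operatorname{sgn}f_L^{(t)}$ for every $t\ge1$.*

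With $n'=n$ and $\tau=n^{-2}$, part (b) contains the main theorem of Xu et al. (2025), under the independence used in its proof. Under their assumptions it improves the error to $\exp(-\Omega(\log^3n))$ or better. The next result shows that the exponent cannot be improved and that independence cannot simply be dropped.

**Proposition 3.4.** *Let $(s_1,s_2,s_3)=(\mu_2,-\mu_2,-\mu_1)$.*

*(a) If $\rho\le1$ and $d\ge42/\rho^2$, there is a fixed $\delta$ with $\|\delta\|_F\le\sqrt\kappa$ for which every classifier based on $U^\top x$ has test error at least $2^{-44/\rho^2}$.*

*(b) Assume (W1), (T1)–(T3), $n'=n$, $\rho\le c$ and $\kappa\ge5$. With probability at least $1-\tau-2e^{-n}$, there is a data-dependent $\delta$ with $\|\delta\|_F\le\sqrt\kappa$ for which $\operatorname{sgn}f_L^{(1)}$ has test error at least $1-\exp(-c/\rho^2)$.*

### 3.4 Combining the Two Stages

The three weights $a_j^{(0)}$ share a sign with probability $1/4$. This can be seen before training, and in that case we redraw them.

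**Theorem 3.5.** *Assume (W1)–(W4), and assume (T1)–(T3) with $\Lambda=\Lambda_0$. Suppose that one of the following holds:*

1. *The target is trained on the weak model's $n$ samples, $\kappa\le c$ and $T\ge n/\rho$.*
2. *The target is trained on $n'\le n$ held-out samples, and $\kappa$ is arbitrary.*

*With probability $1-O(\tau)$ over the data and both initializations, after one step the target classifies all of its training points correctly and has test error at most*
$$\exp\!\Big(-\frac{c\,n}{\varepsilon^4p}\Big).$$
*If $\alpha\le c$, both statements hold at every step $t\ge1$.*

This theorem makes no assumption on the embedding. In the second case, $O(\log(1/\tau))$ held-out points suffice. For comparison, no three-neuron network exceeds $75\%$ test accuracy on this task (Xu et al., 2025, Lemma 3.1).

## 4 Conclusion

On XOR cluster data, three neurons trained by gradient descent provably supply an embedding with which a larger model generalizes at once and continues to do so.

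Our analysis of the weak model needs $p\gtrsim n$, a polynomially small initialization and early stopping. The constants are not optimized, so the results are asymptotic and do not cover the specific numerical settings of Xu et al. (2025). It remains open whether the weak model succeeds at constant $\rho$, and how its embedding behaves on reused data when $\kappa$ is large.

## A Appendix

### A.1 Proofs

Besides elementary concentration inequalities, we use two standard results.

- **Berry–Esseen.** Let $X_k$ be independent and centered, with total variance $s^2$. The distribution function of $\sum_kX_k/s$ is uniformly within $O(\sum_k\mathbb E|X_k|^3/s^3)$ of $\Phi$.
- **Gram matrices** (Vershynin, 2018, Theorem 4.6.1). Let $X$ be an $n\times d$ matrix of independent uniform signs, with $d\ge n$. For a universal $C_0$, we have $\|XX^\top/d-I\|\le C_0\sqrt{n/d}$ with probability at least $1-2e^{-n}$.

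#### A.1.1 Proof of Theorem 3.2

**Additional notation.** Let $\Xi$ have rows $\xi_i$. Let $\mathcal P$ and $\mathcal N$ index the positive and negative samples, and let $\mathcal I_\mu$ index cluster $\mu$. Write the signal of $x_i$ as $\sigma_i\mu_1$ or $\sigma_i\mu_2$. The signs $\sigma_i$ are uniform and independent of each other, of the labels and of $\Xi$.

Fix a neuron $j$. Reflecting the first input coordinate exchanges the two classes, so we may assume $a_j^{(0)}>0$. Define
$$w_t=\frac{w_j^{(t)}}{(1-\lambda)^t\varepsilon\sqrt d\,w_{\rm init}},\qquad \hat a_t=\frac{a_j^{(t)}}{(1-\lambda)^ta_j^{(0)}},\qquad\eta=\frac{Ka_j^{(0)}}{(1-\lambda)a_{\rm init}}.$$
Set $A_i(t)=\mathbf 1\{\langle w_t,x_i\rangle>0\}$ and $\vartheta_{i,t}=\hat a_t\exp(-y_if_S^{(t)}(x_i))$. The update becomes
$$w_{t+1}=w_t+\frac\eta n\sum_iy_i\vartheta_{i,t}A_i(t)x_i.\tag{1}$$
With probability $1-O(\tau)$, all three ratios $|a_j^{(0)}|/a_{\rm init}$ lie in $[\tau,1/\tau]$. We condition on such values. Then (W2) gives
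$$\eta\ge\ell^C\tau^{-2},\qquad\eta\rho\log n\le2\ell^{-C}.\tag{2}$$
Let $T_0=\lceil\log n\rceil$. By (2) and (W3), $\eta\le T$ and $2T_0\le1/\rho\le T$.

Let $b_t$ and $b_t'$ be the inner products of the signal part of $w_t$ with $\mu_1$ and $\mu_2$. Let $\omega_t$ be its noise part, and let $h_i(t)=\langle\omega_t,\xi_i\rangle$. The preactivation of sample $i$ is $\sigma_ib_t+h_i(t)$ on $\mathcal P$ and $\sigma_ib_t'+h_i(t)$ on $\mathcal N$. By (1),
$$b_{t+1}=b_t+\frac{2\eta}n\sum_{i\in\mathcal P}\vartheta_{i,t}\sigma_iA_i(t),\qquad b'_{t+1}=b'_t-\frac{2\eta}n\sum_{i\in\mathcal N}\vartheta_{i,t}\sigma_iA_i(t).\tag{3}$$

*Proof of Theorem 3.2.* We work on the event (B1)–(B4) of Lemma A.1 for all three neurons.

**Step 1: the weights $\vartheta_{i,t}$ are close to one.** We have $\varepsilon\le1$, $\|x_i\|\le\sqrt p$, and $\|w_0\|\le2/\varepsilon=2\sqrt\kappa/\rho\le2T\sqrt p$. Suppose that at all earlier times $|f_S(x_i)|\le1$ for all $i$ and $|\hat a|\le2$ for all three neurons. Then $\|w_t\|=O(\eta T\sqrt p)$. The second-layer update is
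$$\hat a_{t+1}-\hat a_t=\frac{\alpha_S^2}{(1-\lambda)^2\eta n}\sum_iy_ie^{-y_if_S^{(t)}(x_i)}\phi(\langle w_t,x_i\rangle).$$
The neuron contributes at most $2\alpha_S(a_j^{(0)})^2|\hat a_t|\,\|w_t\|\sqrt p/\eta$ to $|f_S^{(t)}(x_i)|$. Hence
$$|\hat a_t-1|=O(\alpha_S^2T^2p),\qquad|f_S^{(t)}(x_i)|=O(\alpha_Sa_{\rm init}^2\tau^{-2}Tp).$$
By (W4) the induction closes, and for all $t\le T$,
$$|\hat a_t-1|,\ |\vartheta_{i,t}-1|\le\zeta:=(pT)^{-5}.\tag{4}$$

Write $\Xi\Xi^\top/n=\kappa I+E$, and let $V_i(t)=\eta\sum_{s<t}\big|\sum_kE_{ik}y_k\vartheta_{k,s}A_k(s)\big|$. This is nondecreasing in $t$. By (1) and (B1),
$$\Big|h_i(t)-h_i(0)-y_i\eta\kappa\sum_{s<t}\vartheta_{i,s}A_i(s)\Big|\le V_i(t),\qquad\|V(t)\|\le2C_0\eta\rho t\sqrt n.\tag{5}$$

**Step 2: the signal grows linearly.** Lemma A.2 gives $t_*\le T_0$ and $B\in[1,2]$ such that $|b_{t_*}|\ge B-o(1)$ and $|b_s|\le B/2+o(1)$ for $s<t_*$. Assume $b_{t_*}>0$; the other case is symmetric.

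Call sample $i$ *quiet* if $V_i(t)\le1/20+\eta(t-t_*)_+/100$ for all $t\le T$. It suffices that $V_i(2T_0)\le1/20$ and that $V_i(t)\le\eta t/400$ at each time $t=\min\{2^k,T\}$. By (5), the number of samples that are not quiet is therefore
$$O\big(n(\eta\rho T_0)^2+n\rho^2\log(2T)\big)=o(n),$$
where we used (2) and $\log T\le1/\rho$.

We claim that
$$b_t\ge0.9B+\eta(t-t_*)/100\qquad(t_*\le t\le T).\tag{6}$$
This holds at $t_*$. Suppose it holds up to time $t$. Then (5) has two consequences.

- Every quiet $i\in\mathcal I_{\mu_1}$ with $h_i(0)>-0.8B$ is active at time $t$, since its $\kappa$-term is nonnegative.
- Every quiet $i\in\mathcal I_{-\mu_1}$ with $h_i(0)\le-0.6B$ is inactive at all times $s\le t$. Indeed, by induction on $s$ its $\kappa$-term vanishes. Its preactivation is then at most $-0.1B+1/20+o(1)<0$ for $s<t_*$, and it is negative by (6) afterwards.

By (B3) and (4), the first sum in (3) is at least
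$$\frac n4\big(\Phi(0.8B)-\Phi(0.6B)\big)-o(n)\ge\frac n4\cdot0.2\,\Phi'(1.6)-o(n)\ge\frac n{200}.$$
This proves (6) at time $t+1$. Combining (6) with (3), (B2) and (B3), we get
$$\eta t/200\le b_t\le(1/2+o(1))\eta t\qquad(1/\rho\le t\le T).\tag{7}$$

**Step 3: the other coordinates.** If $i\in\mathcal N$ is active at time $t$, then $-\sigma_ib_t'<h_i(t)\le|h_i(0)|+V_i(t)$ by (5). Squaring (3) gives
$$(b'_{t+1})^2-(b'_t)^2\le\frac{8\eta}{\sqrt n}\big(\|h(0)\|+\|V(t)\|\big)+O(\eta^2)=O(\eta^2+\eta^2\rho t).$$
Since $(b_0')^2\le1/\rho\le T$, summation yields $|b_T'|=O(\sqrt\rho\,\eta T)$.

Next, $\omega_T-\omega_0=\eta\,\Xi^\top z/n$, where $z_i=y_i\sum_{s<T}\vartheta_{i,s}A_i(s)$. By Step 2, $\Omega(n)$ samples are active throughout $[t_*,T]$, so $\|z\|=\Theta(T\sqrt n)$. Now (B1) and $\|\omega_0\|\le2T\sqrt\kappa=o(\eta T\sqrt\kappa)$ give $\|\omega_T\|=\Theta(\eta T\sqrt\kappa)$.

Finally,
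$$u_j=\frac{w_T}{(1-\lambda)\hat a_T\eta T},\tag{8}$$
and the signal part of $w_T$ is $(b_T\mu_1+b_T'\mu_2)/2$. Together with (7), this proves (a).

**Step 4: the embedding on the training points.** Assume $\kappa\le c$ and $T\ge n/\rho$. Let $w^*$, with noise part $\omega^*$, minimize
$$\frac12\|w\|^2-\frac1n\sum_{i\in\mathcal I_{\mu_1}}\langle w,x_i\rangle+\frac1n\sum_{i\in\mathcal N}\phi(\langle w,x_i\rangle).$$
Optimality gives $w^*=n^{-1}\sum_iy_iA_i^*x_i$. Here $A_i^*=\mathbf 1\{i\in\mathcal I_{\mu_1}\}$ on $\mathcal P$, and $A_i^*\in\partial\phi(\langle w^*,x_i\rangle)\subset[0,1]$ on $\mathcal N$. By (B1), $\|\omega^*\|\le\sqrt{2\kappa}$ and $\|w^*\|=O(1)$.

Deleting sample $i$ removes a convex, $(\|x_i\|/n)$-Lipschitz term from the objective, which stays 1-strongly convex. The minimizer therefore moves by at most $\|x_i\|/n$, and the new minimizer is independent of $\xi_i$. By Hoeffding's inequality, with probability $1-O(1/n)$ we have, for all $i$,
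$$|\langle\omega^*,\xi_i\rangle|\le\frac{\|x_i\|^2}n+2\varepsilon\Big(\sqrt{2\kappa}+\frac{\|x_i\|}n\Big)\sqrt{\log n}=\kappa+o(1).\tag{9}$$
We impose (9) for both clusters $\pm\mu_1$, so it applies whichever sign $b_{t_*}$ has.

Let $D_t=w_t-\eta tw^*$ and $t\ge t_1:=\lceil1/\rho\rceil$. By (B1), $\|D_{t+1}-D_t\|=O(\eta)$. By (4),
$$\langle D_t,D_{t+1}-D_t\rangle\le\frac\eta n\sum_iy_i\big(A_i(t)-A_i^*\big)\langle D_t,x_i\rangle+\eta\zeta\sqrt p\,\|D_t\|.$$
The terms with $i\in\mathcal N$ are nonpositive, because $\partial\phi$ is monotone and invariant under positive scaling.

Put $d_i=h_i(t)-\eta t\langle\omega^*,\xi_i\rangle$. If $i\in\mathcal P$ and $A_i(t)\ne A_i^*$, then $|h_i(t)|\ge b_t$. So $|d_i|\ge\eta t/400$ by (7) and (9), and
$$|\langle D_t,x_i\rangle|\le|d_i|+O(\eta t)=O\big(d_i^2/(\eta t)\big).$$
By (B1), $n^{-1}\sum_id_i^2\le2\kappa\|D_t\|^2$. Also, $2\eta\zeta\sqrt p\,\|D_t\|\le\|D_t\|^2/(4t)+\eta^2$. For $c$ small, it follows that
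$$\|D_{t+1}\|^2\le\Big(1+\frac1{2t}\Big)\|D_t\|^2+O(\eta^2).$$
Since $\|D_{t_1}\|=O(\eta t_1)$, induction gives $\|D_t\|^2=O(\eta^2t_1t)$. Hence $\|D_T\|/(\eta T)=O(n^{-1/2})$. Part (b) follows from (8), (9) and $\|\xi_i\|=\sqrt{\kappa n}$. ∎

**Lemma A.1.** *Let $q=\varepsilon\omega_0$ and $\bar g=\sum_{i\in\mathcal P}\xi_i/(n\sqrt{2\kappa})$. With probability $1-O(1/n)$:*

- **(B1)** *$\|E\|\le C_0\rho\le\kappa/40$. In particular, $\kappa I/2\preceq\Xi\Xi^\top/n\preceq2\kappa I$.*
- **(B2)** *$\|q\|=1+o(1)$ and $\sum_k|q_k|^3\le2/\sqrt d$. At least $0.8d$ coordinates satisfy $\sqrt d\,|q_k|\in[1/5,3]$. Also, $\|w_0\|\le2/\varepsilon$ and $|b_0|,|b_0'|\le\rho^{-1/2}$.*
- **(B3)** *For each cluster $\mu$, $\#\{i\in\mathcal I_\mu:h_i(0)\le z\}=n\Phi(z)/4+o(n)$ uniformly in $z$. Also, $\|h(0)\|\le2\sqrt n$.*
- **(B4)** *$\|\bar g\|\le1$, $\|\bar g\|_\infty\le1/\ell$ and $|\langle\bar g,q\rangle|\le1/(2\ell)$.*

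*Proof.* (B1) follows from the Gram matrix bound and (W1).

For (B2), note that $q\sim N(0,I_d/d)$ and apply Chebyshev's inequality to the averages over coordinates. The Gaussians $b_0$ and $b_0'$ have variance $2/(\kappa n)\le2/(\rho n)$.

Given $q$, the $h_i(0)$ are i.i.d. and independent of the clusters. By Berry–Esseen, their distribution function is within $o(1)$ of $\Phi$. Hoeffding's inequality on a grid of quantiles gives the first claim of (B3). Given $\Xi$, the vector $h(0)$ is Gaussian with covariance $I+E/\kappa\preceq2I$, which gives the second.

For (B4), (B1) gives $\|\bar g\|\le1$. Hoeffding's inequality gives $\|\bar g\|_\infty\le\sqrt{2\log d/d}$ with probability at least $1-2/d$. Given the data, $\langle\bar g,q\rangle$ is a centered Gaussian with variance at most $1/d$. ∎

For the next three lemmas, the *reference dynamics* is (1) with every $\vartheta_{i,t}=1$. It also satisfies (5). For this dynamics, call $i\in\mathcal P$ *ambiguous at time $t$* if
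$$-|b_t|<h_i(t)\le|b_t|.$$
An ambiguous sample is active exactly when $\sigma_i=\operatorname{sgn}b_t$. For any other positive sample, $h_i(t)$ and $b_t$ determine the activation. Let $N_t$ count the samples that are ambiguous for the first time at $t$, and put
$$\Delta_t=\sum_{i\in\mathcal P}\sigma_iA_i(t),\qquad Z_t=\sum_{s<t}N_s+2^t\sqrt n/\tau.$$

**Lemma A.2.** *With probability $1-O(\tau)$, the true dynamics has a time $t_*\le T_0$ and a number $B\in[1,2]$ such that $|b_{t_*}|\ge B-o(1)$ and $|b_s|\le B/2+o(1)$ for all $s<t_*$.*

*Proof.* We first treat the reference dynamics, where $b_{t+1}=b_t+2\eta\Delta_t/n$. We work on the events of Lemmas A.1, A.3 and A.4. If $|b_0|>1$, take $t_*=0$ and $B=1$. So assume $|b_0|\le1$.

*The first step.* By (B3), at least $n/20$ positive samples have $h_i(0)>1.1$. They contribute independent uniform signs to $\Delta_0$. Conditioning on everything else and applying Berry–Esseen, we get $|\Delta_0|\ge\tau\sqrt n$, except with probability $O(\tau)$. Lemma A.3 gives $N_0\le2|\Delta_0|+2\sqrt n/\tau$. Hence
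$$Z_1\le6|\Delta_0|/\tau^2.$$
Given $w_0$, the count $N_0$ is binomial. By Berry–Esseen its mean is at least $n|b_0|/5-O(\sqrt n)$. By Chebyshev's inequality, $n|b_0|=O(Z_1)$, except with probability $O(\tau^2)$. Now (2) yields
$$|b_1|\ge\frac{2\eta|\Delta_0|}n-|b_0|\ge\frac{\eta|\Delta_0|}n\ge\frac{\ell^CZ_1}{6n}.$$

*Doubling.* Let $C_1$ be the constant of Lemma A.4, and take $C\ge C_1+1$. We have shown that the following holds at $t=1$:
$$|b_t|\ge2\max_{s<t}|b_s|,\qquad\ell^{-C_1}n|b_t|\ge4Z_t.\tag{10}$$
Suppose (10) holds at some $t\le T_0$ with $|b_t|\le1$. Then $|b_t|\ge\ell/\sqrt n$, so Lemma A.4 gives $N_t\ge\ell^{-C_1}n|b_t|\ge4Z_t$. Lemma A.3 then gives $\operatorname{sgn}(b_t)\Delta_t\ge N_t/4$. Therefore
$$|b_{t+1}|\ge|b_t|+\frac{\eta N_t}{2n},\qquad Z_{t+1}\le2Z_t+N_t\le2N_t.$$
Since $\eta\ell^{-C_1}\ge16$, (10) holds at $t+1$.

Condition (10) implies $|b_t|\ge2^t/\sqrt n$, which exceeds $1$ at $t=T_0$. So there is a first time $t_*\le T_0$ with $|b_{t_*}|>1$, and (10) holds at $t_*$. Take $B=\min\{2,|b_{t_*}|\}$.

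*Passing to the true dynamics.* Condition on data satisfying (B1), on $b_0$ and $b_0'$, and on $h_k(0)$ for all $k\ne i$. The covariance of $h(0)$ is at least $I/2$, so $h_i(0)$ remains Gaussian with variance at least $1/2$.

Fix one of the $2^t$ possible values of $(A_i(s))_{s<t}$. Together with the conditioning, it determines all reference activations before time $t$, and hence $\langle w_t,x_i\rangle-h_i(0)$. Thus $|\langle w_t,x_i\rangle|\le n^{-3}$ has probability $O(2^tn^{-3})$. By a union bound, with probability $1-O(1/n)$ every reference preactivation up to time $T_0$ exceeds $n^{-3}$ in absolute value.

As long as the two dynamics have had the same activations, (4) bounds the difference of their preactivations by $\eta\zeta T_0p<n^{-3}$. So their activations agree up to $T_0$, and their values of $b_t$ differ by $o(1)$. ∎

**Lemma A.3.** *With probability $1-O(\tau)$, the reference dynamics satisfies $|\Delta_t-\operatorname{sgn}(b_t)N_t/2|\le Z_t$ for all $t\ge0$.*

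*Proof.* Condition on everything except $(\sigma_i)_{i\in\mathcal P}$, and write $S_G=\sum_{i\in G}\sigma_i$. We maintain a partition of the positive samples that have never been ambiguous into at most $2^t$ cells. At the start the only cell is $\mathcal P$, and we reveal $S_{\mathcal P}$.

At time $t$, the revealed information determines $w_t$. Split each cell $G$ into three parts: $G^+$, where $h_i(t)>|b_t|$; $G^-$, where $h_i(t)\le-|b_t|$; and the ambiguous part $G^0$. Reveal $S_{G^+}$, $S_{G^-}$ and the individual signs in $G^0$. The sets $G^\pm$ become the new cells. This information determines every $A_i(t)$ and $\Delta_t$, and hence $w_{t+1}$.

Each query is determined by the earlier answers, and the new answers imply the old cell sums. So, given the past, the signs in each cell are uniform subject to their sum. For a subset $G'\subset G$ determined by the past, $S_{G'}$ is therefore a sum sampled without replacement. Its conditional mean is $|G'|S_G/|G|$ and its conditional variance is at most $|G'|$.

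Let $Y_t=\sum_G(|S_{G^+}|+|S_{G^-}|+|S_{G^0}|)$ and $Y_{-1}=|S_{\mathcal P}|$. By Cauchy–Schwarz,
$$\mathbb EY_t\le\mathbb EY_{t-1}+\sqrt{3\cdot2^tn},\qquad\text{so}\qquad\mathbb EY_t\le6\cdot2^{t/2}\sqrt n.$$
By Markov's inequality and a sum over $t$, we have $Y_t\le2^t\sqrt n/\tau$ for all $t$ with probability $1-O(\tau)$.

In $\Delta_t$, the set $G^+$ contributes $S_{G^+}$, the set $G^-$ contributes zero, and $G^0$ contributes $(\operatorname{sgn}(b_t)|G^0|+S_{G^0})/2$. The previously ambiguous samples contribute at most $\sum_{s<t}N_s$ in absolute value. ∎

**Lemma A.4.** *There is a universal $C_1\ge1$, independent of $C$, such that the following holds for the reference dynamics with probability $1-O(1/n)$. If $1\le t\le T_0$ and*
$$\max\Big\{\ell/\sqrt n,\ 2\max_{s<t}|b_s|\Big\}\le|b_t|\le1,$$
*then $N_t\ge\ell^{-C_1}n|b_t|$.*

*Proof.* Fix $t$, the labels and $w_0$. Define
$$\mathcal O=\{\xi\in\{\pm\varepsilon\}^d:\langle\omega_s,\xi\rangle\le-|b_s|\text{ for all }s<t\},\qquad\mathcal D=\{i\in\mathcal P:\xi_i\in\mathcal O\}.$$
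Let $\pi$ be the probability that a fresh noise vector $\xi$ lies in $\mathcal O$ and satisfies $-|b_t|<\langle\omega_t,\xi\rangle\le|b_t|$.

*The samples in $\mathcal D$ are conditionally fresh.* For a fixed $D\subset\mathcal P$, run the dynamics with the terms indexed by $D$ omitted, and let $\mathcal O^D$ be the resulting version of $\mathcal O$. Inactive samples contribute nothing to (1). By induction on time, $\mathcal D=D$ holds if and only if $\{i\in\mathcal P:\xi_i\in\mathcal O^D\}=D$, and in that case the two trajectories agree through time $t$.

The set $\mathcal O^D$ does not depend on the samples in $D$. So, given $\mathcal D=D$ and the samples outside $D$, the vectors $(\xi_i)_{i\in D}$ are i.i.d. uniform on $\mathcal O^D$. Each is counted in $N_t$ with probability at least $\pi$. By Chernoff's bound, except with probability $\exp(-n^{1/3}/8)$,
$$|\mathcal D|\pi\ge n^{1/3}\quad\Longrightarrow\quad N_t\ge|\mathcal D|\pi/2.\tag{11}$$

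*Lower bounds on $|\mathcal D|$ and $\pi$.* The rest of the argument is deterministic, given (B1)–(B4) and the hypothesis on $b_t$. By (2) and (5), all but $o(n)$ samples have $V_i(T_0)\le1/20$. Among the positive ones, those with $h_i(0)\le-1.1$ belong to $\mathcal D$, and those with $h_i(0)>1.1$ are active at all times $s<t$. By (B3), each of these groups has at least $n/20$ members.

Put $g_s=\sum_iy_iA_i(s)\xi_i/(n\sqrt{2\kappa})$. By (B1), $\|g_s\|\le1$ and
$$\langle\bar g,g_s\rangle\ge\frac{\kappa n/20-\|E\|n}{2\kappa n}\ge\frac1{80}\qquad(s<t).$$
We have $\varepsilon(\omega_{s+1}-\omega_s)=\sqrt2\,\eta\rho\,g_s$. By (2), the vector $v=\varepsilon\omega_t$ therefore satisfies $\|v-q\|\le1/(2\ell)$. In particular, only $o(d)$ coordinates of $v-q$ exceed $1/(10\sqrt d)$ in absolute value. With (B2) and (B4), this verifies the hypotheses of Lemma A.5.

Apply that lemma with $\chi=\xi/\varepsilon$ and $I=(-|b_t|,-|b_t|/2]$. On its event,
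$$\langle\omega_s,\xi\rangle\le\langle\omega_t,\xi\rangle\le-|b_t|/2\le-|b_s|\qquad(s<t).$$
Hence $\pi\ge\ell^{-C_2}|b_t|/2$, and so $|\mathcal D|\pi\ge n^{1/3}$. The claim follows from (11) and a union bound over $t$, with $C_1=C_2+1$. ∎

**Lemma A.5.** *Let $d\ge n$ and $1\le t\le T_0$. Suppose that $v,\bar g,g_0,\dots,g_{t-1}\in\mathbb R^d$ satisfy:*

- *$\|v\|\le2$, and $\sqrt d\,|v_k|\in[1/10,4]$ for at least $d/2$ coordinates;*
- *$\|\bar g\|\le1$, $\|g_s\|\le1$ and $\langle\bar g,g_s\rangle\ge1/80$ for all $s$;*
- *$\|\bar g\|_\infty\le1/\ell$ and $|\langle\bar g,v\rangle|\le1/\ell$.*

*Let $\chi$ be uniform on $\{\pm1\}^d$, and let $I\subset[-1,1]$ be an interval of length $|I|\ge\ell/(2\sqrt d)$. Then, for a universal $C_2$,*
$$\mathbb P\Big(\langle v,\chi\rangle\in I\ \text{ and }\sum_{k=s}^{t-1}\langle g_k,\chi\rangle\ge0\text{ for all }s<t\Big)\ge\ell^{-C_2}|I|.$$

*Proof.* Let $L=C_3\sqrt{\log\ell}$, with $C_3$ a large universal constant. Let $Q$ be the product measure on $\{\pm1\}^d$ with mean $L\bar g$; note that $L\|\bar g\|_\infty\le1/2$. Put $\chi'=\chi-L\bar g$, and define the seminorm
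$$|z|_*=\max\Big\{|\langle\bar g,z\rangle|,\ \max_{1\le k\le t}\frac1k\sum_{s=1}^k|\langle g_{t-s},z\rangle|\Big\}.$$
If $|\chi'|_*\le L/80$, then all the sums in the statement are nonnegative, and
$$\frac{dQ}{d\mathbb P}=\prod_k(1+L\bar g_k\chi_k)\le e^{L\langle\bar g,\chi\rangle}\le e^{2L^2}=\ell^{2C_3^2}.$$
So it suffices to prove
$$Q\big(\langle v,\chi\rangle\in I,\ |\chi'|_*\le L/80\big)=\Omega(|I|).\tag{12}$$

Call coordinate $k$ *regular* if $\sqrt d\,|v_k|\in[1/10,4]$. The mean of $\langle v,\chi\rangle$ under $Q$ is at most $1$ in absolute value. By Chebyshev's inequality, the centered sum over the irregular coordinates lies in $[-4,4]$ with probability at least $3/4$. The centered sum over the regular coordinates has variance $\Theta(1)$ and Berry–Esseen error $O(d^{-1/2})=o(|I|)$. It therefore hits any interval of length $|I|$ inside $[-6,6]$ with probability $\Omega(|I|)$. Hence
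$$Q(\langle v,\chi\rangle\in I)=\Omega(|I|).\tag{13}$$

Split the coordinates into two sets $J_1,J_2$, each with at least $\lfloor d/4\rfloor$ regular ones. Let $\chi'_J$ be $\chi'$ with the coordinates outside $J$ set to zero. For $\|g\|\le1$, Hoeffding's lemma gives $\mathbb E_Q\exp(\langle g,\chi'_J\rangle^2/4)\le\sqrt2$. By Jensen's inequality, the same bound holds for each average in the definition of $|\chi'_J|_*$. Up to a factor of two, the maximum of these averages is attained at one of the $O(\ell)$ values $k=\min\{2^a,t\}$. For $C_3$ large,
$$Q(|\chi'_J|_*>L/160)\le O(\ell)\,e^{-(L/320)^2/4}\le1/\ell.$$

Given the coordinates in either half, Berry–Esseen on the regular coordinates of the other half bounds the probability of $\langle v,\chi\rangle\in I$ by $O(|I|)$. Since $|\chi'|_*\le|\chi'_{J_1}|_*+|\chi'_{J_2}|_*$, we get
$$Q\big(\langle v,\chi\rangle\in I,\ |\chi'|_*>L/80\big)=O(|I|/\ell).$$
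Subtracting this from (13) proves (12). ∎

#### A.1.2 Proof of Theorem 3.3

**Additional notation.** In this subsection, implicit constants depend only on $\Lambda$. Define $\nu_1,\nu_2\in\mathbb R^3$ by $(\nu_a)_j=2\beta_j\mathbf 1\{k(j)=a\}$. Their supports are disjoint and nonempty, and their nonzero entries have absolute value in $[2/\Lambda,2]$. The *center* of a point with signal $\pm\mu_a$ is $\pm\nu_a$.

Let $z_i=U^\top x_i$, and let $r_i$ be the distance from $z_i$ to its center. Write $v_j^{(0)}=v_{\rm init}e_j$. The pair $(\operatorname{sgn}\tilde a_j,e_j)$ assigns each neuron to one of 16 *classes*. For the constant $\gamma$ of Lemma A.6, consider the following conditions.

- **(C1)** The fraction of training points in each cluster is within $\gamma$ of $1/4$. The fraction of neurons in each class is within $\gamma$ of $1/16$. For all $z$, $|F^{(0)}(z)|\le\gamma\|z\|$.
- **(C2)** $\frac1{n'}\sum_ir_ie^{r_i}\le\gamma^2$.

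*Proof of Theorem 3.3.* By Hoeffding's inequality, with probability at least $1-\tau/2$ the cluster sizes are $n'/4+O(\sqrt{n'\log(1/\tau)})$ and the class sizes are $m/16+O(\sqrt{m\log(1/\tau)})$. Neurons with the same $e_j$ and opposite signs cancel, so $|F^{(0)}(z)|=O(v_{\rm init}\sqrt{\log(1/\tau)})\|z\|$. Thus (T1) and (T2) imply (C1).

For a $(\Lambda,r)$-informative embedding, the distance from $U^\top x$ to its center is at most $\sqrt6\,r+\|\delta^\top\xi\|$. Since $\varepsilon\|\delta\|_F\le\Lambda\rho$, Hoeffding's inequality gives, for $\xi$ independent of $U$,
$$\mathbb P(\|\delta^\top\xi\|>u)\le6\exp\big(-u^2/(6\Lambda^2\rho^2)\big).\tag{14}$$
So the i.i.d. variables $r_ie^{r_i}$ have $L^4$ norm $O(c)$. For $c$ small, Markov's inequality for the fourth moment of their centered average gives (C2) with probability $1-O(1/n'^2)$. Under the hypothesis of (b), (14) and a union bound instead give $\max_ir_i\le\gamma^2/2$ with probability at least $1-\tau/2$. This also implies (C2).

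By Lemma A.6, at the stated times the classifier is correct within distance $R$ of every center. In case (b) this includes all training points. By (14) with $u=R/2$, the test error is at most $\exp(-c/\rho^2)$ for $c$ small. ∎

**Lemma A.6.** *There are $0<\gamma\le R\le1$, depending only on $\Lambda$, with the following property. Under (T3), (C1) and (C2), $F^{(1)}$ has the correct sign within distance $R$ of each center. If also $\alpha\le\gamma$ and $\max_ir_i\le\gamma$, the same holds for $F^{(t)}$ for every $t\ge1$.*

*Proof.* The argument is deterministic. Fix a center $\nu$ with label $y$, and let $\mathcal I_\nu$ index its training points. Call neuron $j$ *right* if $y\tilde a_j>0$, and *wrong* otherwise. Put
$$s=\frac{\alpha\|\nu\|^2}{4\sqrt m},\qquad H_j(t)=\frac{\langle v_j^{(t)},\nu\rangle}s,\qquad M(t)=\frac1m\sum_j\operatorname{sgn}(y\tilde a_j)\,\phi(H_j(t)).$$
Then $yF^{(t)}(\nu)=\alpha\|\nu\|^2M(t)/4$. Let
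$$L_\nu(t)=\frac4{n'}\sum_{i\in\mathcal I_\nu}e^{-y_iF^{(t)}(z_i)},$$
and let $\pi_j^\pm(t)$ be the part of $L_{\pm\nu}(t)$ that comes from points activating neuron $j$. Since $\nu_1\perp\nu_2$,
$$H_j(t+1)=H_j(t)+\operatorname{sgn}(y\tilde a_j)\big(\pi_j^+(t)-\pi_j^-(t)\big)+O\Big(\frac1{n'}\sum_ir_ie^{-y_iF^{(t)}(z_i)}\Big).\tag{15}$$

The vector $\nu$ has at most two nonzero entries. So we can choose four sign vectors $e$, closed under negation, with $|\langle e,\nu\rangle|=\|\nu\|_1$. Call their neurons *firm* and the other neurons *loose*. A firm neuron starts at $H_j(0)=\pm H$, where by (T3) and $\|\nu\|_\infty\le2$,
$$2\le H=\frac{4\sqrt m\,v_{\rm init}\|\nu\|_1}{\alpha\|\nu\|^2}=O(1).$$
Each of the four firm groups (right or wrong, starting at $H$ or $-H$) contains a fraction $1/8+O(\gamma)$ of the neurons. Also, $M(0)=O(\gamma)$.

**(1) The first step.** By (C1), the initial loss of point $i$ is $O(e^{r_i})$, and it is $1+O(\gamma)$ if $r_i\le\gamma$. By (C2), the points with $r_i>\gamma$ account for an $O(\gamma)$ share of both the sample and the loss. Hence $L_{\pm\nu}(0)=1+O(\gamma)$, and the error in (15) is $O(\gamma)$.

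If $H_j(0)$ exceeds a suitable multiple of $\gamma$, then $\pi_j^+(0)=1+O(\gamma)$ and $\pi_j^-(0)=O(\gamma)$. Up to $O(\gamma)$, the values $\phi(H_j)$ therefore change as follows.

- No right neuron decreases, and firm right neurons starting at $H$ increase by $1$.
- Firm wrong neurons starting at $H$ decrease by $1$. Those starting at $-H$ stay at zero.
- A loose wrong neuron increases by at most $\pi_j^-(0)$. No point activates both $e$ and $-e$, so these increases sum to at most $1$ over each of the two pairs $\pm e$.

Consequently,
$$M(1)\ge\tfrac18+\tfrac18-\tfrac2{16}-O(\gamma)=\tfrac18-O(\gamma).$$
The Lipschitz constant of $F^{(1)}$ is at most $\sum_j|\tilde a_j|\,\|v_j^{(1)}\|=O(\alpha)$. This proves the first claim.

**(2) Later steps.** Put $S_\nu(t)=\sum_{k<t}L_\nu(k)$ and $S(t)=\max_\nu S_\nu(t)$. We prove by induction on $t\ge1$ that, for all four centers,
$$L_\nu(k)\le1+O(\gamma)\quad(k<t),\qquad S_\nu(k)\ge\theta S(k)\quad(1\le k\le t).\tag{16}$$
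The constant $\theta\le1/3$ is chosen below in terms of $\Lambda$, and then $\gamma$ is taken small in terms of $\theta$. No implicit constant depends on $\theta$, $\gamma$ or $t$. The case $t=1$ follows from part (1).

Assume (16). Then $\|v_j^{(k)}\|/s=O(S(t))$ for $k\le t$, and $F^{(t)}$ is $O(\alpha S(t))$-Lipschitz. Let $\epsilon_t$ be a constant multiple of $\gamma S(t)$ that bounds both $\gamma\|v_j^{(k)}\|/s$ for $k\le t$ and the sum of the absolute errors in (15) before time $t$. Whenever $k\le t$ and $H_j(k)>\epsilon_t$, we have $\pi_j^+(k)=L_\nu(k)$ and $\pi_j^-(k)=0$. This gives three bounds.

- Every right neuron satisfies $\phi(H_j(t))\ge\phi(H_j(0))-2\epsilon_t$. Indeed, if it starts above $2\epsilon_t$, it stays above $\epsilon_t$ and can decrease only through the errors. Otherwise the bound is trivial.
- A firm right neuron starting at $H$ satisfies $H_j(t)\ge H+S_\nu(t)-\epsilon_t$. This follows by induction on time, because $H>\epsilon_1$ and $S_\nu(k)\ge\theta S(k)\ge2\epsilon_k$ for $1\le k\le t$.
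- Every wrong neuron satisfies $\phi(H_j(t))\le\max\{H_j(0)-S_\nu(t),1\}+O(\gamma S(t))$. The first term applies if $H_j(k)>\epsilon_t$ for all $k<t$. Otherwise, take the last $k<t$ with $H_j(k)\le\epsilon_t$. Apart from the errors, that step adds at most $L_{-\nu}(k)\le1+O(\gamma)$, and later steps only decrease $H_j$.

Compare the right and wrong classes with the same $e$. By the first and third bounds, the loose neurons contribute at least $-1/4-O(\gamma S(t))$ to $M(t)$.

Since $\alpha\le\gamma$, we have $|F^{(k)}(z_i)|=O(\gamma)$ for $k\le2$, so $L_{\pm\nu}(k)=1+O(\gamma)$ at these times. At $t=2$, firm wrong neurons starting at $H$ have $\phi(H_j)\le H-2+O(\gamma)$, and those starting at $-H$ have $\phi(H_j)=O(\gamma)$. Thus
$$M(2)\ge\tfrac18\big((H+2)-(H-2)\big)-\tfrac14-O(\gamma)=\tfrac14-O(\gamma).$$
For $t\ge3$, we have $S_\nu:=S_\nu(t)\ge3-O(\gamma)$, and $H\ge2$ gives
$$M(t)\ge\frac{H+S_\nu-\max\{H-S_\nu,1\}-1}8-\frac14-O(\gamma S(t))\ge\frac{S_\nu-2}8-O(\gamma S(t)).$$

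In all three cases, $M(t)\ge S_\nu(t)/24-O(\gamma S(t))$. Applying (15) to the right neurons also gives $M(t)\le O(S_\nu(t)+\gamma S(t))$. Now use the Lipschitz bound, $r_i\le\gamma$ and $S(t)\le S_\nu(t)/\theta$. For $\gamma/\theta$ small, there are constants $0<c_*\le C_*$, depending only on $\Lambda$, such that
$$c_*\alpha S_\nu(t)\le yF^{(t)}(z)\le C_*\alpha S_\nu(t)\qquad\text{for }z\in\{\nu\}\cup\{z_i:i\in\mathcal I_\nu\}.\tag{17}$$
In particular, every loss at time $t$ is at most one, so $L_\nu(t)\le1+4\gamma$.

Set $\theta=c_*/(3C_*)$, and take two centers $\nu,\nu'$. If $S_\nu(t)\ge3\theta S_{\nu'}(t)$, then $S_\nu(t+1)\ge\theta S_{\nu'}(t+1)$, because $S_{\nu'}(t+1)\le3S_{\nu'}(t)$. Otherwise, (17) shows that every margin in $\mathcal I_\nu$ is at most every margin in $\mathcal I_{\nu'}$. Then $L_\nu(t)\ge L_{\nu'}(t)/2\ge\theta L_{\nu'}(t)$, and adding this to (16) gives the same conclusion. This completes the induction.

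By (16) and (17), the margin at each center is at least $c_*\theta\alpha S(t)$, while $F^{(t)}$ is $O(\alpha S(t))$-Lipschitz. The sign is therefore correct on a ball whose radius depends only on $\Lambda$. ∎

#### A.1.3 Proof of Proposition 3.4

Here $\nu_1=(0,0,-2)$ and $\nu_2=(2,-2,0)$.

(a) Choose an even integer $k\in[12/\rho^2,14/\rho^2]$ and three disjoint blocks of $k$ noise coordinates. Let $\delta_j$ equal $2/(\varepsilon k)$ on block $j$ and zero elsewhere. Then $\|\delta\|_F^2=12/(\varepsilon^2k)\le\kappa$.

The vector $\delta^\top\xi$ takes each of the values $0$ and $\nu_2-\nu_1=(2,-2,2)$ with probability at least $2^{-3k}$. So $U^\top x=\nu_2$ occurs with each of the two labels with probability at least $2^{-3k}/4\ge2^{-44/\rho^2}$. Every classifier errs on one of these two events.

(b) Let $Z\in\mathbb R^{n\times3}$ have rows $\sigma_iy_i(\nu_2-\nu_1)$, and set $\delta=\Xi^\top(\Xi\Xi^\top)^{-1}Z$. On the event (B1),
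$$\|\delta\|_F^2\le\frac{2\|Z\|_F^2}{\kappa n}=\frac{24}\kappa\le\kappa.$$
The positive training points are embedded exactly at $\pm\nu_2$, and the negative ones exactly at $\pm\nu_1$. On the event (C1), Lemma A.6 applies with $\nu_1$ and $\nu_2$ exchanged. So $F^{(1)}$ has the wrong sign within distance $R$ of every true center. By (14), a test point falls that close to its true center with probability at least $1-\exp(-c/\rho^2)$. ∎

#### A.1.4 Proof of Theorem 3.5

Redrawing the $a_j^{(0)}$ conditions on an event of probability $3/4$. By Theorem 3.2(a), $U$ is then $(\Lambda_0,o(1))$-informative with probability $1-O(\tau)$. Also, (W2) gives $\rho^2\log(n/\tau)=o(1)$.

In the second case, the claim follows from Theorem 3.3(b), applied conditionally on $U$.

In the first case, Theorem 3.2(b) gives $\max_ir_i\le O(\sqrt\kappa)+o(1)\le\gamma^2/2$ for $c$ small. Condition (C1) does not involve $U$ and holds with probability at least $1-\tau/2$. Lemma A.6 is deterministic, so it applies even though $U$ depends on the training data. It gives zero training error, and the correct sign within distance $R$ of every center, at the stated times. A test point is independent of $U$, so (14) bounds the test error by $\exp(-c/\rho^2)$.

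In both cases, the stated bound follows from $\rho^{-2}=n/(\varepsilon^4d)\ge n/(\varepsilon^4p)$. ∎
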